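\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Dy}{\mathcal{D}}
\newcommand{\Vw}{V_{\mathrm{white}}}
\newcommand{\Vi}{V_{\mathrm{iid}}}

\begin{document}

\title[Online Convex Optimization Using Linear Predictions]{Online Convex Optimization Using Linear Predictions: Lower Bounds and the Value of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Agarwal, Wierman, Barman and Andrew model prediction error as filtered i.i.d.\ noise and bound the competitive difference of an algorithm for online LASSO. The Wiener and Kalman filters that motivate their model guarantee only uncorrelated noise, and the proof of their bound uses nothing more. We determine how far the bound can be improved under this hypothesis in the scalar problem. For every filter, the optimal loss per round is determined, up to one logarithmic factor, by the trace of the square root of the covariance of the cumulative prediction errors. For every nonnegative nonincreasing filter we find it up to a universal constant. One parameter-free algorithm attains both rates. We then show that independence is worth a polynomial factor. With switching cost $\beta$ and noise variance $\sigma^2$, the largest ratio between the optimal losses under uncorrelated and under i.i.d.\ noise is $\Theta(1+(\beta/\sigma)^{2/3})$, and $3$-wise independent signs attain it.
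\end{abstract}

\maketitle

\section{Introduction}

A good linear predictor leaves errors that are uncorrelated with the past. It need not leave errors that are independent of the past. This paper asks how well an online algorithm can do with such predictions, and how much the distinction costs.

\textbf{Tracking with predictions.} Chen et al.~\cite{chen15} study a learner that tracks a target, paying a squared tracking error and $\beta$ times the distance it moves. Predictions of the target are revised in every round, and their errors are obtained by passing a noise sequence through an impulse response $f$. The central estimate of that paper, its Theorem 5, says that Averaging Fixed Horizon Control (AFHC) pays at most $VT$ more than the offline optimum in expectation over $T$ rounds. The guarantees on regret and competitive ratio are derived from this estimate. With the best prediction window, $V$ has order
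\begin{equation}\label{eq:afhc}
\inf_{n\ge1}\{Q(n)+\beta^2/n\},
\end{equation}
where $Q(n)$ is the variance of the $n$-step prediction error. No matching lower bound is given.

\textbf{A gap between the model and its examples.} The noise in \cite{chen15} is assumed to be i.i.d. The examples offered for the model are Wiener and Kalman filters under second-order assumptions, whose innovations are only uncorrelated. This does no harm to the estimate above, since its proof needs just two moments. It matters as soon as one tries to improve the estimate. There are really two optimal constants, one for each hypothesis, and we show that they can be far apart.

\textbf{Earlier work.} The closest results fall into three groups.
\begin{enumerate}[(i)]
\item \emph{Norm switching costs.} AFHC was introduced in \cite{lin12}. Committed Horizon Control \cite{chen16} generalizes it and is analyzed in the model of \cite{chen15}, with a switching term that decays like the inverse of the commitment level. With $w$ exact predictions, \cite{lgw} obtains competitive ratio $1+O(1/w)$ for a broad class of costs. These bounds do not identify the optimal loss for a given $f$.
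\item \emph{Smooth switching costs.} Here there are both upper and lower bounds, for exact predictions \cite{lql} and for noisy ones \cite{ll}. For quadratic costs and martingale targets the optimal policy does not depend on the noise distribution \cite{bmw}. These analyses do not cover a norm switching cost.
\item \emph{Limited independence.} Pairwise independence has been studied in online selection \cite{aw,cglw,dkp,ghkl}. It loses only a constant factor in the single-item prophet inequality \cite{cglw}, and an unbounded factor for matroids \cite{dkp}. We know of no corresponding result for tracking.
\end{enumerate}

\textbf{Contributions of this paper.} First, \emph{we characterize the optimal competitive difference under uncorrelated noise, for every impulse response}, up to a factor $O(\log(2+\beta/\sigma))$ (Theorem~\ref{thm:white}). The answer is a trace norm. For nonnegative nonincreasing $f$ the logarithm disappears: the term $\beta^2/n$ in \eqref{eq:afhc} can be replaced by $\beta^2/n^2$, and no algorithm improves on that by more than a constant (Theorem~\ref{thm:mono}).

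Second, \emph{we give one algorithm that attains these rates without knowing $f$ or $\sigma$}. It has no window to tune. Its guarantee holds on every sample path, for arbitrary predictions (Theorem~\ref{thm:path}).

Third, \emph{we determine what independence is worth}. We characterize the optimal loss under i.i.d.\ noise up to logarithmic factors (Theorem~\ref{thm:iid}). We also show that the worst ratio between the two optimal losses is $\Theta(1+(\beta/\sigma)^{2/3})$ (Theorem~\ref{thm:gap}). Hence any analysis that sees only second moments must be polynomially loose for some $f$ in the model of \cite{chen15}, whichever algorithm it is applied to.

\section{Online Tracking with Switching Costs}

We work with the scalar problem, as does Section 6 of \cite{chen15}. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\Dy=\{1,2,4,\dots\}$.

\subsection{Problem Formulation}
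In round $t$ the learner chooses $x_t\in\mathbb R$ and then sees the target $y_t$. With $x_0=0$ and $\beta>0$,
\[
\cost(x)=\sum_{t=1}^T \tfrac12(y_t-x_t)^2+\beta|x_t-x_{t-1}|.
\]
Let $x^*$ be the offline minimizer. We call $\cost(x)-\cost(x^*)$ the \emph{loss}; its expectation is the competitive difference. By strong convexity,
\begin{equation}\label{eq:sc}
\cost(x)-\cost(x^*)\ge\tfrac12\sum_t(x_t-x_t^*)^2.
\end{equation}

\subsection{Background}
The offline problem is total variation denoising, and we use its taut string description \cite{dk,mvdg}. Put $Y(s)=\sum_{t\le s}y_t$. The optimality conditions give numbers $Z(0),\dots,Z(T)$ with $Z(t)-Z(t-1)=x_t^*$ such that $\lambda=Z-Y$ satisfies
\begin{equation}\label{eq:kkt}
|\lambda(s)|\le\beta,\qquad \lambda(T)=0,\qquad
\lambda(s)=\beta\operatorname{sign}(x^*_{s+1}-x^*_s)\ \text{ if }x^*_{s+1}\ne x^*_s.
\end{equation}
In particular $|x_t^*-y_t|\le2\beta$. Thus, with $y_0=0$,
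\begin{equation}\label{eq:jump}
y_{s+1}-y_s>4\beta\quad\Longrightarrow\quad\lambda(s)=\beta.
\end{equation}

\section{Modeling Prediction Error}

\subsection{Two Classes of Noise}
Following \cite{chen15}, fix $f$ with $f(0)=1$ and $f(s)=0$ for $s<0$. An adversary chooses deterministic initial predictions $\hat y_t$. The targets, and their predictions after round $\tau$, are
\[
y_t=\hat y_t+\sum_{s=1}^t f(t-s)e(s),\qquad
y_{t|\tau}=\hat y_t+\sum_{s=1}^{\tau} f(t-s)e(s).
\]
The innovations $e(s)$ have mean zero and variance $\sigma^2>0$. We compare the class of \emph{i.i.d.}\ laws with the larger class of \emph{white} laws, under which the innovations are merely uncorrelated.

The $n$-step error variance is $Q(n)=\sigma^2\sum_{s<n}f(s)^2$, written $\|f_{n-1}\|^2$ in \cite{chen15}. Our bounds depend instead on the cumulative errors and their running maxima,
\[
N_\tau(m)=\sum_{t=\tau+1}^{\tau+m}(y_t-y_{t|\tau}),\qquad
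M(\tau,k)=\max_{1\le m\le\min(k,T-\tau)}|N_\tau(m)|.
\]
Let $G(m)=\sum_{s<m}f(s)$ be the step response, and let $A_k$ be the lower triangular matrix $(G(m-i+1))_{m,i\le k}$. Then $(N_\tau(m))_{m\le k}=A_k\,(e(\tau+i))_{i\le k}$. In both classes this vector has covariance $\Sigma_k=\sigma^2A_kA_k^T$. Define
\begin{equation}\label{eq:rho}
\rho_k=\min\left\{\frac{(\tr\Sigma_k^{1/2})^2}{k^3},\ \frac{\beta^2}{k^2}\right\},\qquad
\gamma_k=\min\left\{\frac{\sigma^2G(k)^2}{k},\ \frac{\beta^2}{k^2}\right\}.
\end{equation}
The first sequence will govern white noise and the second i.i.d.\ noise. Note that $\tr\Sigma_k^{1/2}$ is $\sigma$ times the sum of the singular values of $A_k$.

\begin{example}[Best linear prediction]
Since $f(0)=1$, the affine functions of $y_1,\dots,y_\tau$ are exactly the affine functions of $e(1),\dots,e(\tau)$. Under a white law, $y_t-y_{t|\tau}$ is orthogonal to all of them. So for every $f$ and every white law, $y_{t|\tau}$ is the best affine predictor of $y_t$ from the observed targets.
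\end{example}

\subsection{Performance Metrics}
An online algorithm chooses $x_t$ from $\hat y$, the innovations $e(1),\dots,e(t-1)$, and independent internal randomness.

\begin{definition}
Given $f$, $\beta$ and $\sigma$, let
\[
\Vw=\sup_{T,\ \hat y,\ \text{white law}}\ \inf_{\text{algorithm}}\ \frac{\ex[\cost(x)-\cost(x^*)]}{T}.
\]
Define $\Vi$ in the same way with i.i.d.\ laws.
\end{definition}

No guarantee of the form $VT$, valid for all $T$, can have a smaller constant. The infimum is taken last, so our lower bounds hold even for algorithms that know the full law of the noise.

For comparison, the constant of \cite[Theorem 5]{chen15} for a window of $n$ rounds is
\[
\frac1n\Big(\beta\sqrt{Q(n)}+3\beta^2+\frac12\sum_{m\le n}Q(m)\Big).
\]
As $Q$ is nondecreasing, its infimum has the order stated in \eqref{eq:afhc}.

\section{Dyadic Receding Horizon Control}\label{sec:alg}

An algorithm that follows every revision of a distant prediction may move back and forth for no gain. Ours plans against \emph{cumulative} predictions, and refreshes those about $k$ rounds ahead only about once in $k$ rounds. Let $\kappa(\tau)$ be the largest power of two dividing $\tau$, with $\kappa(0)=\infty$.

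\begin{algorithm}[Dyadic Receding Horizon Control, DRHC]
Keep an array $P(0),\dots,P(T)$. At each time $\tau=0,\dots,T-1$:
\begin{enumerate}[(i)]
\item Overwrite $P(s)$ by $\sum_{t\le s}y_{t|\tau}$ for all $s\le\tau+2\kappa(\tau)$. Call the resulting array $P_\tau$.
\item Starting from $x_\tau$, solve the offline problem on rounds $\tau+1,\dots,T$ with targets $P_\tau(t)-P_\tau(t-1)$. Play its first action as $x_{\tau+1}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:path}
For arbitrary targets and arbitrary predictions, with $y_{t|\tau}=y_t$ for $t\le\tau$, DRHC satisfies
\[
\cost(x)-\cost(x^*)\lesssim\sum_{t=1}^T(y_t-y_{t|t-1})^2+
\sum_{\substack{k\in\Dy\\k\le T}}\ \sum_{\substack{0\le\tau<T\\k\mid\tau}}\frac{\min\{M(\tau,2k),\beta\}^2}{k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:path}. Taking expectations in our model gives
\begin{equation}\label{eq:exp}
\frac{\ex[\cost(x)-\cost(x^*)]}{T}\lesssim\sigma^2+\sum_{k\in\Dy}\frac{\min\{\max_\tau\ex M(\tau,2k)^2,\ \beta^2\}}{k^2}.
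\end{equation}
The truncation at $\beta$ is what removes the need to choose a window. If only $n$ predictions are available, the rest may be set to zero, which adds $O(\beta^2/n^2)$ to \eqref{eq:exp}. So all our bounds for DRHC hold with a window of $\lceil\beta/\sigma\rceil$ rounds, independent of $T$.

\section{Average-case Analysis under White Noise}\label{sec:white}

Our first main result makes no assumption on the impulse response.

\begin{theorem}\label{thm:white}
For every $f$, $\beta$ and $\sigma$,
\[
\sigma^2+\sup_{k\ge1}\rho_k\ \lesssim\ \Vw\ \lesssim\ \sigma^2+\sum_{k\in\Dy}\rho_k.
\]
DRHC achieves the upper bound. The two sides differ by a factor $O(\log(2+\beta/\sigma))$.
\end{theorem}

For decaying impulse responses of the kind emphasized in \cite{chen15}, we can close the gap.

\begin{theorem}\label{thm:mono}
Let $U=\inf_{n\ge1}\{Q(n)+\beta^2/n^2\}$. For every $f$ and every white law, DRHC has expected loss $O(UT)$. If $f$ is nonnegative and nonincreasing on $s\ge0$, then for every $T\ge\beta/\sigma$ there are initial predictions and a white law under which every online algorithm has expected loss $\Omega(UT)$. In particular $\Vw\asymp U$ for such $f$.
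\end{theorem}

The proof is in Appendix~\ref{app:white}. For $f(s)=(s+1)^{-\alpha}$ and $\beta\ge2\sigma$ it gives the following rates, with constants depending on $\alpha$.
\[
\begin{array}{c|c|c}
 & \text{bound \eqref{eq:afhc}} & \Vw\\ \hline
0\le\alpha<1/2 & \sigma^2(\beta/\sigma)^{(2-4\alpha)/(2-2\alpha)} & \sigma^2(\beta/\sigma)^{(2-4\alpha)/(3-2\alpha)}\\
\alpha=1/2 & \sigma^2\log(\beta/\sigma) & \sigma^2\log(\beta/\sigma)\\
\alpha>1/2 & \sigma^2 & \sigma^2
\end{array}
\]
Thus the bound of \cite{chen15} has the optimal order exactly when $\alpha\ge1/2$. For a random walk ($\alpha=0$) it is $\beta\sigma$, while the truth is $\beta^{2/3}\sigma^{4/3}$.

\subsection*{Proof of Theorem \ref{thm:white}}

The upper bound needs a maximal inequality for white noise. For $G\equiv1$, part (a) below is the Rademacher--Menshov inequality with equal coefficients. The link between such inequalities and matrix norms goes back to \cite{bennett,kp}. Part (b) is used for Theorem~\ref{thm:mono}. This lemma and the next two are proved in Appendix~\ref{app:white}.

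\begin{lemma}\label{lem:max}
Under any white law:
\begin{enumerate}[(a)]
\item $\ex M(\tau,k)^2\le(\tr\Sigma_{2k}^{1/2})^2/k$.
\item For $n\in\Dy$ let $a_n=\sigma\big(\sum_{\lfloor n/2\rfloor\le s<n}f(s)^2\big)^{1/2}$. For $k\in\Dy$,
\[
(\ex M(\tau,k)^2)^{1/2}\le3k\sum_{n\in\Dy,\ n\le k}(n/k)^{1/4}a_n.
\]
\end{enumerate}
\end{lemma}

By (a), the $k$th term of \eqref{eq:exp} is at most $32\rho_{4k}$, which proves the upper bound. The dyadic terms with $k>\beta/\sigma$ sum to $O(\sigma^2)$, which bounds the ratio of the two sides.

The lower bound rests on two facts. A single dip in the future cumulative target changes what the offline optimum does now. And an algorithm that cannot tell whether the dip is coming must pay for it.

\begin{lemma}\label{lem:dip}
Let $p<c<q$ and $\lambda(p)=\lambda(q)=\beta$. Fix $\theta\in\mathbb R$ and $a,\eta\ge0$, and put
\[
D(r)=Y(r)-Y(p)-\theta(r-p),\qquad X=Z(c)-Z(p)-\theta(c-p).
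\]
\begin{enumerate}[(a)]
\item If $D\ge-\eta$ on $[p,q]$, then $X\ge-\eta$.
\item If $D(i)\le-a$ for some $i\in[c,q]$, and $D\le2\beta-a$ on $[p,i]$, then $X\le-a(c-p)/(q-p)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:test}
Condition on information that determines $p<c$ and $x_1,\dots,x_c$. Suppose that $Z(c)-Z(p)$ lies in each of two sets at distance at least $g$ with conditional probability at least $\pi$. Then the conditional expectation of $\frac12\sum_{p<t\le c}(x_t-x_t^*)^2$ is at least $\pi g^2/(8(c-p))$.
\end{lemma}

In all lower bounds we fix the internal randomness of the algorithm. It also suffices to construct a mean-zero law with covariance $\Gamma\preceq\sigma^2I$. Its equal mixture with $\mathcal N(0,2\sigma^2I-\Gamma)$ is white, and forces at least half as much expected loss because the loss is nonnegative.

\emph{The term $\sigma^2$.} Let the innovations be independent signs $\pm\sigma$, and let $\hat y$ increase so fast that \eqref{eq:jump} applies at every $s<T$. Then $x_t^*=y_t$ for $t<T$, and $x_T^*=y_T-\beta$. By \eqref{eq:sc}, every algorithm has
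\begin{equation}\label{eq:floor}
\ex[\cost(x)-\cost(x^*)]\ge\sigma^2T/2.
\end{equation}

\emph{The term $\rho_k$.} Write $\sigma A_k=\Sigma_k^{1/2}O$ with $O$ orthogonal, and let $o_i$ be the $i$th column of $O^T$. Put $s_i=(\Sigma_k^{1/2})_{ii}>0$ and $b=(\sum_is_i^2)^{1/2}$. Then $b^2\ge(\tr\Sigma_k^{1/2})^2/k$.

Take $T=2k+1$. The noise vanishes outside rounds $k+1,\dots,2k$. On those rounds it is zero with probability $1/2$, and it equals each of the vectors $\pm(\sigma b/s_i)o_i$ with probability $s_i^2/(4b^2)$. Its covariance there is $\sigma^2I/2$. Let $\hat y_t=H$ for $t\le2k$ and $\hat y_T=2H$, with $H$ so large that \eqref{eq:jump} gives $\lambda(0)=\lambda(2k)=\beta$ in every outcome.

Apply Lemma~\ref{lem:dip} with $(p,c,q)=(0,k,2k)$, $\theta=H$ and $a=\min\{b,\beta\}$. Zero noise gives $X\ge0$. The outcome $\pm(\sigma b/s_i)o_i$ gives $D(k+i)=\pm b$, so $D$ leaves $(-a,a)$. For one of the two signs its first exit is downward. Before that exit $D<a\le2\beta-a$, so $X\le-a/2$.

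The two cases have probabilities $1/2$ and $1/4$, and the first $k$ actions are the same in both. Lemma~\ref{lem:test} and \eqref{eq:sc} give expected loss at least $a^2/(128k)$. Dividing by $T$ yields $\Vw\gtrsim a^2/k^2\ge\rho_k$. \qed

\medskip
The sum in Theorem~\ref{thm:white} cannot be replaced by the supremum. Conditioned on being nonzero, the law just constructed is white on its $k$ rounds and has running maximum at least $b$. For $f(s)=(s+1)^{-1/2}$, Lemma~\ref{lem:max}(b) then gives $b\lesssim\sigma k$, so every $\rho_k$ is $O(\sigma^2)$. Yet $\Vw\asymp\sigma^2\log(\beta/\sigma)$ for $\beta\ge2\sigma$.

\section{The Value of Independence}\label{sec:iid}

Suppose for a moment that the switching cost were quadratic. The optimal policy under independence would be affine in the innovations, and its loss would be a quadratic polynomial in them. Its expected loss would then be the same under every white law. With a norm switching cost the picture is very different.

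\begin{theorem}\label{thm:gap}
For all $\beta$ and $\sigma$,
\[
\sup_f\frac{\Vw}{\Vi}\asymp1+(\beta/\sigma)^{2/3}.
\]
Moreover, when $\beta/\sigma$ exceeds a universal constant, there is a finitely supported $f$ with both of the following properties.
\begin{enumerate}[(i)]
\item $\Vi\le\sigma^2$.
\item For every $T\ge5(\beta/\sigma)^{2/3}$, there are initial predictions and $3$-wise independent innovations, each uniform on $\{\pm\sigma\}$, under which every online algorithm has expected loss $\Omega(\beta^{2/3}\sigma^{4/3}T)$.
\end{enumerate}
\end{theorem}

By \eqref{eq:floor}, this $f$ is within a factor two of the easiest possible impulse response under independence. Under $3$-wise independence it is as hard as a random walk.

\subsection*{Proof of Theorem \ref{thm:gap}}

We need the counterpart of Theorem~\ref{thm:white} for i.i.d.\ noise. It is proved in Appendix~\ref{app:iid}.

\begin{theorem}\label{thm:iid}
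Let $\gamma=\sigma^2+\sup_k\gamma_k$. For every $f$, $\beta$ and $\sigma$,
\[
\gamma\lesssim\Vi\lesssim\gamma\log^2(2+\beta/\sigma),
\]
and DRHC achieves the upper bound. In addition,
\begin{equation}\label{eq:level}
\Vi\le\sigma^2\int_0^\infty\sup_{m\ge1}\big(|G(m)|-\delta m\big)_+\,d\delta.
\end{equation}
\end{theorem}

\paragraph*{Bounding the ratio}
Let $G_k^*=\max_{m\le k}|G(m)|$. Considering an $m$ that attains this maximum shows that
\begin{equation}\label{eq:gstar}
\min\{\sigma^2(G_k^*)^2/k,\ \beta^2/k^2\}\le\gamma.
\end{equation}
Also $(\tr\Sigma_k^{1/2})^2\le k\tr\Sigma_k\le k^3\sigma^2(G_k^*)^2$. Hence $\rho_k\le\min\{k\gamma,\beta^2/k^2\}$. Summing two geometric series in Theorem~\ref{thm:white}, and using $\gamma\ge\sigma^2$,
\[
\Vw\lesssim\sigma^2+(\beta\gamma)^{2/3}\le\gamma\big(1+(\beta/\sigma)^{2/3}\big)\lesssim\Vi\big(1+(\beta/\sigma)^{2/3}\big).
\]
Since $\Vw\ge\Vi$ always, it remains to prove (i) and (ii).

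\paragraph*{The impulse response}
Let $k$ be the largest integer of the form $2^j-1$ with $b:=\sigma k^{3/2}\le\beta/4$. Let $\zeta$ generate the multiplicative group of $\mathbb F_{2^j}$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. Then $\chi(m)=(-1)^{\operatorname{Tr}(\zeta^m)}$ is a maximal shift register sequence \cite{golomb}. Define $f(s)=G(s+1)-G(s)$, where
\[
G(1)=1,\qquad G(m)=\sqrt k\,\chi(m)\ \text{ for }k<m\le3k,\qquad G(m)=0\ \text{ otherwise}.
\]
The integrand in \eqref{eq:level} is at most $(1-\delta)_++(\sqrt k-\delta k)_+$, which integrates to $1$. This proves (i).

\paragraph*{The noise}
Split time into independent periods of $5k$ rounds, and number the rounds of a period $1,\dots,5k$. Outside the window $k<s\le2k$, the innovations are independent signs $\pm\sigma$. With probability $1/2$ the same holds inside the window. Otherwise, inside the window,
\[
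e(s)=\sigma\varepsilon(-1)^{\operatorname{Tr}(u\zeta^{1-s})},
\]
where $u\in\mathbb F_{2^j}$ and $\varepsilon\in\{\pm1\}$ are uniform and independent. Any three of the distinct vectors $(\zeta^{1-s},1)$ are linearly independent over $\mathbb F_2$. So the whole sequence is $3$-wise independent.

Let $\hat y$ be constant on each period, with steps so large that \eqref{eq:jump} applies at the start of every period.

\paragraph*{The loss}
Consider a complete period that is followed by at least one round. We use Lemma~\ref{lem:dip} with $(p,c,q)=(0,k,5k)$ and $\theta$ equal to the value of $\hat y$ on the period. Then $D(r)=N(r)-N(0)$, where $N(r)=\sum_{s\le r}G(r-s+1)e(s)$ includes the rounds of earlier periods. We always have $|N|\le3b$, so $D\le6b\le2\beta-b/2$.

For $0\le r\le5k$, the sum $N(r)$ involves no window of another period. Split it into the contributions of the rounds before, inside and after the current window. In each part the squared coefficients of the signs sum to at most $3b^2/k$. Call a part \emph{small} if its absolute value is at most $b/300$ for all these $r$. By Hoeffding's inequality and a union bound, a part made of independent signs is small with probability tending to one as $k\to\infty$.

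Condition on the innovations up to round $k$, and suppose the first part is small. For large $k$, each of the following events has conditional probability at least $1/5$.
\begin{itemize}
\item The window has independent signs, and the other two parts are small. Then $D\ge-b/50$, so $X\ge-b/50$.
\item The window has the second form with $u\ne0$ and $\varepsilon=-1$, and the third part is small. Write $u=\zeta^i$ with $3k<i\le4k$. The window contributes $-\sigma\sqrt k\sum_{k<s\le2k}\chi(i-s+1)^2=-b$ to $N(i)$. So $D(i)\le-b/2$ and $X\le-b/10$.
\end{itemize}
By Lemma~\ref{lem:test}, the period contributes $\Omega(b^2/k)$ to the expectation of the right side of \eqref{eq:sc}. As $T>5k$, there are at least $T/(10k)$ such periods. The expected loss is therefore $\Omega(\sigma^2kT)=\Omega(\beta^{2/3}\sigma^{4/3}T)$. \qed

\begin{example}[An echo]
A smaller gap appears for a very simple filter. Let $y_t=\hat y_t+e(t)+\sqrt d\,e(t-d)$, with $d$ large and $\beta\ge\sigma d\log d$. The $k\times k$ lower triangular matrix of ones has singular values $1/(2\sin\frac{(2i-1)\pi}{4k+2})$, whose sum is $\asymp k\log(2k)$. By the triangle inequality for the trace norm, $\rho_{2d}\asymp\sum_{k\in\Dy}\rho_k\asymp\sigma^2\log^2d$. So $\Vw\asymp\sigma^2\log^2d$, whereas $\Vi\asymp\sigma^2$ by \eqref{eq:floor} and \eqref{eq:level}.
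\end{example}

\section{Concluding Remarks}

For tracking with a norm switching cost, the quality of a predictor is measured by the running maximum of its cumulative error, truncated at $\beta$. Second moments control this maximum through a trace norm, and independence can reduce it by a polynomial factor. DRHC is within logarithmic factors of optimal in both classes without being told which one it faces.

Several questions remain. For general $f$, Theorems~\ref{thm:white} and~\ref{thm:iid} leave logarithmic gaps. Their lower bounds use a horizon proportional to the relevant scale $k$, unlike those of Theorems~\ref{thm:mono} and~\ref{thm:gap}, which hold for all long horizons. Finally, Theorem~\ref{thm:path} applies coordinate by coordinate when the matrix $K$ of \cite{chen15} is the identity, but its proof uses the order of the real line. We do not know its analogue for general $K$.

\appendix

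\section{Proofs for Section \ref{sec:alg}}\label{app:path}

\subsection{Proof of Theorem \ref{thm:path}}

We write the loss as an integral over levels, a standard device for total variation \cite{cd}. At each level we charge the rounds in which the algorithm is on the wrong side to nearby prediction errors. Revisions of distant predictions need a separate argument, which shows that they affect only a narrow range of levels.

\smallskip\emph{Step 1: blocks.}
A \emph{block} is an integer interval $B=[b,b+k)$ with $k\in\Dy$, $k\mid b$ and $0\le b<T$. Put
\[
M_B=M(b,2k),\qquad\mu(B)=\max_{B'\subseteq B}M_{B'},\qquad\bar\mu(B)=\min\{\mu(B),\beta\},
\]
where $B'$ ranges over blocks. For times $\tau,\tau'<T$ in $B$,
\begin{equation}\label{eq:block}
|P_\tau(s)-Y(s)|\le\mu(B)\quad(s\le b+2k),\qquad\|P_\tau-P_{\tau'}\|_\infty\le2\mu(B).
\end{equation}
Indeed, all entries $s\le b+2k$ are overwritten at time $b$, with error at most $M_B$. A later time $r\in B$ starts a block $B'=[r,r+\kappa(r))\subset B$. It overwrites only entries $s\le b+2k$, with error at most $M_{B'}$.

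Define
\[
S=\sum_B\frac{\bar\mu(B)^2}{|B|},\qquad
\psi(r)=\max\Big\{\frac{\bar\mu(B)}{k}:\ B=[b,b+k),\ b-k\le r<b+2k\Big\}.
\]
Then $\sum_r\psi(r)^2\le3S$. Since $\sum_{B\supseteq B'}1/|B|=2/|B'|$, we also have
\[
S\le2\sum_B\min\{M_B,\beta\}^2/|B|.
\]
Let $k_0$ be the largest power of two not exceeding $T$. The blocks longer than $T$ together contribute no more to this sum than $[0,k_0)$ does. So $S$ is at most four times the double sum in the theorem.

\smallskip\emph{Step 2: the planning problem.}
Let $\clip$ be the projection onto $[-\beta,\beta]$. For an array $P$, put $v_T(z;P)=0$ and
\[
h_s(z;P)=z-P(s+1)+P(s)+v_{s+1}(z;P),\qquad v_s(z;P)=\clip h_s(z;P).
\]
By backward induction, $v_s(\cdot;P)$ is the derivative of the optimal cost of rounds $s+1,\dots,T$ as a function of the starting point; see \cite{johnson}. It is nondecreasing, and $h_s$ is strictly increasing. DRHC's action satisfies $-h_r(x_{r+1};P_r)\in\beta\,\partial|\cdot|(x_{r+1}-x_r)$. Hence
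\begin{equation}\label{eq:foc}
\begin{aligned}
x_{r+1}<z&\ \Longrightarrow\ h_r(z;P_r)>-\beta,\\
x_{r+1}<z<x_r&\ \Longrightarrow\ v_r(z;P_r)=\beta,\\
x_r<z<x_{r+1}&\ \Longrightarrow\ v_r(z;P_r)=-\beta.
\end{aligned}
\end{equation}
The number $v_s-P(s)$ is the projection of $z+v_{s+1}-P(s+1)$ onto $[-\beta-P(s),\beta-P(s)]$. By induction it changes by at most $\|P-P'\|_\infty$ when $P$ is replaced by $P'$. Therefore
\begin{equation}\label{eq:stab}
|v_s(z;P)-v_s(z;P')|\le2\min\{\|P-P'\|_\infty,\beta\}.
\end{equation}

\smallskip\emph{Step 3: levels.}
Consider only levels $z$ different from all $x_t$ and $x_t^*$, $0\le t\le T$. A \emph{run} at level $z$ is a maximal interval $[s,t)$ of times $r$ with $x_{r+1}<z<x^*_{r+1}$. Its \emph{gain} is
\[
Y(t)-Y(s)-z(t-s)+\omega+\omega'.
\]
Here $\omega=\beta$ if $x_s>z$, and $\omega=-\beta$ otherwise. If $t=T$ then $\omega'=0$. If $t<T$, then $\omega'=\beta$ when $x_{t+1}>z$, and $\omega'=-\beta$ otherwise.

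Total movement is the integral over $z$ of the number of crossings of $z$. Also $\frac12(y-x)^2-\frac12(y-x')^2=\int_x^{x'}(y-z)\,dz$. With $\vee$ denoting the pointwise maximum, it follows that
\begin{equation}\label{eq:coarea}
\cost(x)-\cost(x\vee x^*)=\int\sum_{\text{runs at level }z}\text{gain}\ dz.
\end{equation}

\smallskip\emph{Step 4: cutting a run into pieces.}
Fix $z$ and a run $[s,t)$, and drop $z$ from the notation. For a time $q$, let $B^*(q)$ be the smallest block containing $q$ with $\mu>\beta$. Put $d(q)=\lceil|B^*(q)|/2\rceil$, or $d(q)=\infty$ if there is no such block. Starting from $q=s$, cut the run into consecutive pieces $[q,q')$, where $q'$ is the least of
\[
t,\qquad q+d(q),\qquad\text{the first }r>q\text{ with }v_r(P_q)=-\beta.
\]
For $q\le r<q'$ we have $h_r(P_q)>-\beta$, using \eqref{eq:foc} when $r=q$. So $v_r(P_q)\le h_r(P_q)$. As $P_q(q)=Y(q)$, this gives
\[
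v_q(P_q)+Y(q')-Y(q)-z(q'-q)\le Y(q')-P_q(q')+v_{q'}(P_q).
\]
By \eqref{eq:foc}, $\omega\le v_s(P_s)$. Summing over the pieces, the gain is at most the sum of the following terms:
\begin{enumerate}[(a)]
\item $Y(q')-P_q(q')$, for every piece;
\item $v_{q'}(P_q)-v_{q'}(P_{q'})$, for every piece but the last;
\item $v_t(P_q)+\omega'$, for the last piece $[q,t)$.
\end{enumerate}
Write $\Psi=\sum_{q\le r<q'}\psi(r)$ for the piece under discussion, and $\epsilon_r=|y_{r+1}-y_{r+1|r}|$.

Term (a) is at most $\epsilon_q$ if $q'=q+1$. Otherwise let $B\ni q$ be the smallest block with $|B|\ge q'-q$. Then $|B|\le d(q)$, so $\mu(B)\le\beta$. By \eqref{eq:block} the term is at most $\bar\mu(B)\le2\Psi$.

Term (b) is nonpositive if $v_{q'}(P_q)=-\beta$. Otherwise $q'=q+d(q)$, and the term is at most $2\beta=2\bar\mu(B^*(q))\le4\Psi$.

\smallskip\emph{Step 5: the last piece.}
Term (c) is nonpositive unless $t<T$ and $x_{t+1}>z$. In that case it equals $v_t(P_q)-v_t(P_t)$, by \eqref{eq:foc}.

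Let $\tau\in(q,t]$ maximize $\kappa(\tau)$. Then $\tau-\kappa(\tau)\le q$ and $t<\tau+\kappa(\tau)$. Let $\ell$ be the minimum of $\kappa(\tau)$ and the least power of two that is at least $t-q$. Thus
\[
\tau-\ell\le q<\tau\le t<\tau+\ell,\qquad\ell<2(t-q).
\]
For $n\in\Dy$ with $n\le\kappa(\tau)$, let $B_n^+=[\tau,\tau+n)$, and let $B_n^-$ be the block of length $2n$ containing $\tau-1$. Put $\delta_n=\bar\mu(B_n^-)+\bar\mu(B_n^+)$. Let $R_n$ be the array equal to $P_{\tau-1}$ up to index $\tau+2n$ and to $P_\tau$ afterwards. Note that $R_{\kappa(\tau)}=P_{\tau-1}$.

By \eqref{eq:block}, $P_{\tau-1}$ and $P_\tau$ differ by at most $\mu(B_n^-)+\mu(B_n^+)$ up to index $\tau+2n$. Using \eqref{eq:block} again with \eqref{eq:stab}, we get, at every index $j$ and every level,
\begin{equation}\label{eq:hyb}
|v_j(R_n)-v_j(R_{n/2})|\le2\delta_n\quad(n\ge2),\qquad
|v_j(R_n)-v_j(P_r)|\le6\delta_n\quad(r\in B_n^+,\ r<T).
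\end{equation}
Since $q$ and $\tau-1$ lie in $B_\ell^-$, we also have $|v_t(P_q)-v_t(P_{\tau-1})|\le4\delta_\ell$. Telescoping,
\begin{equation}\label{eq:last}
v_t(P_q)-v_t(P_t)\le10\delta_\ell+\sum_{n\in\Dy,\ \ell<n\le\kappa(\tau)}\big(v_t(R_n)-v_t(R_{n/2})\big).
\end{equation}
Each $r\in[q,t)$ has $\delta_\ell\le3\ell\psi(r)$, so $10\delta_\ell\le60\Psi$. We call the summands in \eqref{eq:last} the \emph{distant terms}.

\smallskip\emph{Step 6: distant terms affect few levels.}
Fix $\tau$ and $n$; the objects $R_n$, $R_{n/2}$ and $\delta_n$ do not depend on the level. At level $z$, only the run containing $\tau-1$ can produce the distant term indexed by $(\tau,n)$. If it does, then $z>x_\tau$ and the run ends at
\[
t(z)=\min\{r\ge\tau:x_{r+1}>z\}<\tau+n/2.
\]
Let $\mathcal Z$ be the set of levels at which this term occurs and is nonzero. We claim that $\mathcal Z$ has diameter at most $20\delta_n/n$.

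The arrays $R_n$ and $R_{n/2}$ agree up to index $\tau+n$, so we may assume $\tau+n<T$. Let $z\in\mathcal Z$. For $t(z)\le r<\tau+n$ the two backward recursions add the same quantity and then clip. They differ at $t(z)$, so they differ at every such $r$. Whenever $\clip h\ne\clip h'$,
\[
|\clip h-\clip h'|=|h-h'|-|h-\clip h|-|h'-\clip h'|.
\]
Summing this identity and applying \eqref{eq:hyb} at index $\tau+n$ gives
\[
\sum_{t(z)\le r<\tau+n}|h_r(z;R_n)-v_r(z;R_n)|\le2\delta_n.
\]
Now take $z<z'$ in $\mathcal Z$, and put $r=t(z')\ge t(z)$. Unroll the recursion from $r$ to $\tau+n$ at both levels. Since $v_{\tau+n}$ is nondecreasing,
\[
v_r(z';R_n)-v_r(z;R_n)\ge(z'-z)n/2-4\delta_n.
\]
On the other hand $v_r(z;R_n)\ge-\beta=v_r(z';P_r)$, so the left side is at most $6\delta_n$ by \eqref{eq:hyb}. This proves the claim.

The distant term indexed by $(\tau,n)$ therefore integrates to at most $40\delta_n^2/n$. Each block occurs at most once as $B_n^+$ and at most twice as $B_n^-$. All distant terms together thus integrate to at most $400S$.

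\smallskip\emph{Step 7: conclusion.}
A time $r$ lies in a run for a set of levels of measure $(x^*_{r+1}-x_{r+1})_+$. So \eqref{eq:coarea} gives
\[
\cost(x)-\cost(x\vee x^*)\le\sum_r(66\psi(r)+\epsilon_r)(x^*_{r+1}-x_{r+1})_++400S.
\]
Negating all targets and predictions gives the corresponding bound for the pointwise minimum $x\wedge x^*$. The cost is submodular: $\cost(x\vee x^*)+\cost(x\wedge x^*)\le\cost(x)+\cost(x^*)$. Hence the loss $\mathcal L$ is at most the sum of the two bounds. By Cauchy--Schwarz and \eqref{eq:sc},
\[
\mathcal L\le\|66\psi+\epsilon\|_2\sqrt{2\mathcal L}+800S.
\]
Thus $\mathcal L\lesssim\|\epsilon\|_2^2+S$, and Step 1 completes the proof. \qed

\section{Proofs for Section \ref{sec:white}}\label{app:white}

\subsection{Proof of Lemma \ref{lem:max}}
We may take $\tau=0$ and $T\ge k$, extending the noise by independent terms if necessary. Write $M=M(0,k)$ and $\|M\|=(\ex M^2)^{1/2}$.

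(a) Let the random index $m$ attain the maximum, and put $\xi=N_0(m)/\|M\|$, so that $\ex\xi^2=1$. For $0\le u<k$, let $e^{(u)}\in\mathbb R^{2k}$ have $e(1),\dots,e(k)$ in positions $u+1,\dots,u+k$ and zeros elsewhere. Coordinate $u+m$ of $A_{2k}e^{(u)}$ is $N_0(m)$. Writing $\mathbf 1_i$ for the $i$th standard basis vector,
\[
k\|M\|=\tr(A_{2k}^TW),\qquad W=\sum_u\ex\big[\xi\,\mathbf 1_{u+m}(e^{(u)})^T\big].
\]
For unit vectors $w,w'$, Cauchy--Schwarz gives
\[
w^TWw'\le\Big(\ex\Big[\xi^2\sum_uw_{u+m}^2\Big]\Big)^{1/2}\Big(\sum_u\ex\langle e^{(u)},w'\rangle^2\Big)^{1/2}\le\sigma\sqrt k.
\]
By duality of the operator and trace norms, $k\|M\|\le\sqrt k\,\tr\Sigma_{2k}^{1/2}$.

(b) By the triangle inequality, it suffices to treat the part $g_t$ of the error produced by the lags $\lfloor n/2\rfloor\le s<n$. We have $\ex g_t^2\le a_n^2$. In a partial sum $g_1+\dots+g_m$, each innovation has a coefficient of size at most $\sqrt n\,a_n/\sigma$. So for $m\le k$ the partial sum has second moment at most $kna_n^2$.

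Let $j=\lceil\sqrt{kn}\rceil\le k$. The largest absolute partial sum at a multiple of $j$ has second moment at most $(k/j)kna_n^2$. Split $[1,k]$ into at most $2k/j$ consecutive stretches, ending at the multiples of $j$ and at $k$. The largest sum of $|g_t|$ over a stretch has second moment at most $(2k/j)j^2a_n^2$. Adding square roots gives at most $3k^{3/4}n^{1/4}a_n$. \qed

\subsection{Proof of Lemma \ref{lem:dip}}
We use the following comparison principle for the taut string. \emph{If $\ell$ is affine, $Z\ge\ell$ at $p$ and $q$, and $Y+\beta\ge\ell$ between them, then $Z\ge\ell$ on $[p,q]$.} Otherwise the last minimizer $r$ of $Z-\ell$ is interior and has $x^*_{r+1}>x^*_r$. Then \eqref{eq:kkt} gives $Z(r)=Y(r)+\beta\ge\ell(r)$, a contradiction. Symmetrically, $Z\le\ell$ on $[p,q]$ if this holds at the endpoints and $Y-\beta\le\ell$ between them.

In the lemma, $Y(r)+\beta=Z(p)+\theta(r-p)+D(r)$. For (a), apply the first form on $[p,q]$ with $\ell(r)=Z(p)+\theta(r-p)-\eta$. For (b), apply the second form on $[p,i]$ with $\ell(r)=Z(p)+\theta(r-p)-a(r-p)/(i-p)$. In both cases evaluate at $c$. \qed

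\subsection{Proof of Lemma \ref{lem:test}}
The number $\sum_{p<t\le c}x_t$ is at distance at least $g/2$ from one of the two sets. So $|\sum_{p<t\le c}(x_t-x^*_t)|\ge g/2$ with conditional probability at least $\pi$. Apply Cauchy--Schwarz. \qed

\subsection{Proof of Theorem \ref{thm:mono}}
For the upper bound, fix $w\ge1$. By Lemma~\ref{lem:max}(b) and Young's convolution inequality on the dyadic scales, the terms of \eqref{eq:exp} with $2k\le w$ sum to $O(\sum_{n\le w}a_n^2)=O(Q(w))$. The others sum to $O(\beta^2/w^2)$. Also $\sigma^2\le Q(w)$.

For the lower bound, the losses at different scales must add up. We arrange this by using orthogonal Haar functions, so that each scale has the full variance available. We first need a local test for contact with the boundary of the tube.

\begin{lemma}\label{lem:contact}
Let $p<s<q$ and $D(r)=Y(r)-Y(s)-\theta(r-s)$. If $D\ge-\eta$ on $[p,q]$ and $D(p),D(q)\ge2\beta-\eta$, then $\lambda(s)\ge\beta-\eta$. If $-D$ satisfies these conditions, then $\lambda(s)\le-\beta+\eta$.
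\end{lemma}
\begin{proof}
Apply the comparison principle with $\ell(r)=Y(s)+\theta(r-s)+\beta-\eta$, using $Z\ge Y-\beta$ at the endpoints. The second claim is symmetric.
\end{proof}

Under the hypothesis on $f$, the function $G$ is nondecreasing and concave on $m\ge0$, and $Q(2n)\le2Q(n)$. If $\beta<96\sqrt{Q(8)}$, then $U\le\sigma^2+\beta^2\lesssim\sigma^2$, and \eqref{eq:floor} suffices. Otherwise let $L$ be the largest power of two with $L\sqrt{Q(L)}\le\beta/12$. Then $8\le L\le T$. Maximality gives $\beta^2/L^2\lesssim Q(L)$, so $U\lesssim Q(L)$.

\smallskip\emph{The noise.}
Take $\hat y=0$. Split time into independent periods of $L$ rounds, with zero noise in any leftover rounds. For each $n\in\Dy$ with $n\le L/8$, divide the second half of a period into $L/(8n)$ intervals $I$ of length $4n$. Let $\phi_I$ be $+1$ on the first half of $I$, $-1$ on its second half $I'$, and zero elsewhere. Put
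\[
c_n=\frac{4\beta}{nG(n)},\qquad p_n=\frac{\sigma^2}{516\,nc_n^2}.
\]
Select at most one interval per period, choosing each $I$ of length $4n$ with probability $p_n$. This is possible because $\sigma^2G(n)^2\le nQ(L)$, so the probabilities sum to at most $L^2Q(L)/\beta^2<1$. If $I$ is selected, the noise in the period is
\[
c_n(\varepsilon\phi_I+16\varepsilon'\phi_{I'}),
\]
with independent uniform signs $\varepsilon,\varepsilon'$. If none is selected, it is zero. The covariance is diagonal in the Haar basis. Each Haar function appears at most once as $\phi_I$ and once as $\phi_{I'}$, so every eigenvalue is at most $(4+512)\sigma^2/516=\sigma^2$.

\smallskip\emph{Earlier periods.}
Fix a period with first round $t_1$, and let $b_t$ be the contribution of earlier periods to $y_t$. For $0\le i<L$,
\[
\ex(b_{t_1+i}-b_{t_1})^2\le\sigma^2\sum_{s\ge0}(f(s)-f(s+i))^2\le\sigma^2\sum_{s\ge0}\big(f(s)^2-f(s+i)^2\big)\le Q(L).
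\]
By Markov's inequality, with probability at least $1/2$ the sum of $|b_t-b_{t_1}|$ over the period is at most $\eta:=\beta/6$. On this event we may ignore $b$ when applying Lemma~\ref{lem:contact} inside the period. Adding $b_{t_1}$ to the slope leaves an error of at most $\eta$ in $D$.

\smallskip\emph{One selected interval.}
Condition on such a past, on the selected interval $I$, and on $\varepsilon=1$. Number the rounds of $I$ as $1,\dots,4n$. The current period contributes $g_t$ to $y_t$, where $g_t=0$ for $t\le0$ and
\[
g_t=c_nG(t)\quad(1\le t\le2n),\qquad
g_{2n+i}=c_nG(2n+i)+(16\varepsilon'-2)c_nG(i)\quad(1\le i\le n).
\]
Put $\theta=2\beta/n=g_n/2$. By concavity, $G(i)\ge iG(n)/n$ for $i\le n$, and $G(3n)\le3G(n)$. We apply Lemma~\ref{lem:contact} three times, computing $D$ from $g$.
\begin{enumerate}[(i)]
\item Let $s$ be the last time in $[0,n)$ with $g_s\le\theta$. Use the point $s$, slope $\theta$ and interval $[-n,2n]$. Then $D\ge0$, and $D\ge n\theta=2\beta$ at both ends. So $\lambda(s)\ge\beta-\eta$ for either value of $\varepsilon'$.
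\item Let $\varepsilon'=1$. Use the point $2n$, slope $g_{2n}$ and interval $[-n,3n]$. As $g$ is nondecreasing there, $D\ge0$. Also $D(-n)\ge4\beta$ and $D(3n)\ge14c_n\sum_{i\le n}G(i)\ge28\beta$. So $\lambda(2n)\ge\beta-\eta$.
\item Let $\varepsilon'=-1$. Use the point $2n$, slope $\theta$ and interval $[n,3n]$. We have $D\le0$ on $[n,2n]$ and $D(n)\le-2\beta$. Since $g_{2n+i}\le(4\beta/n)(3-18i/n)$,
\[
D(2n+m)\le4\beta\big(3m/n-9m^2/n^2\big)\le\beta\qquad(0\le m\le n),
\]
and $D(3n)\le-24\beta$. The second form of the lemma, with tolerance $\beta+\eta$, gives $\lambda(2n)\le\eta$.
\end{enumerate}
Thus $\lambda(2n)-\lambda(s)$ is at least $-\eta$ if $\varepsilon'=1$, and at most $2\eta-\beta$ if $\varepsilon'=-1$, whatever happens in later periods. Neither $Y(2n)-Y(s)$ nor any action up to round $2n$ depends on $\varepsilon'$. Lemma~\ref{lem:test} applies with gap $\beta-3\eta=\beta/2$. The rounds $s+1,\dots,2n$ therefore contribute at least $\beta^2/(128n)$ in conditional expectation to the right side of \eqref{eq:sc}.

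\smallskip\emph{Summing the scales.}
Up to a constant, the expected contribution of a period is at least
\[
\sum_n\frac Ln\,p_n\,\frac{\beta^2}{n}\asymp L\sigma^2\sum_{n\in\Dy,\ n\le L/8}\frac{G(n)^2}{n}\ge LQ(L/8)\ge\frac{LQ(L)}8.
\]
Here we used $G(n)^2/n\ge nf(n-1)^2\ge\sum_{s=n-1}^{2n-2}f(s)^2$. There are at least $T/(2L)$ complete periods, so the expected loss is $\Omega(Q(L)T)=\Omega(UT)$. \qed

\section{Proofs for Section \ref{sec:iid}}\label{app:iid}

\subsection{Proof of Theorem \ref{thm:iid}}

\emph{Lower bound.} The term $\sigma^2$ comes from \eqref{eq:floor}. Fix $k$ with $G(k)\ne0$, and take $T=3k+1$. Let each innovation independently equal each of $\pm2\sigma\sqrt k$ with probability $1/(8k)$, and zero otherwise. Let $\hat y_t=H$ for $t\le3k$ and $\hat y_T=2H$, with $H$ large. Use Lemma~\ref{lem:dip} with $(p,c,q)=(0,k,3k)$, $\theta=H$ and $a=\min\{2\sigma\sqrt k\,|G(k)|,\beta\}$.

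The first $k$ innovations vanish with probability at least $3/4$; condition on this. With probability at least $1/2$ the next $2k$ vanish as well, and $X\ge0$. With probability at least $1/8$, exactly one of them is nonzero and it occurs in a round $s\le2k$. Then $|D(s+k-1)|\ge a$. For one of the two signs the first exit of $D$ from $(-a,a)$ is downward, and $X\le-a/3$. Lemma~\ref{lem:test} gives $\Vi\gtrsim a^2/k^2\ge\gamma_k$.

\smallskip\emph{Upper bound for DRHC.} Nemirovski's inequality \cite{dgvw} states that independent mean-zero random vectors $X_i\in\mathbb R^d$ satisfy $\ex\|\sum_iX_i\|_\infty^2\lesssim\log(2d)\sum_i\ex\|X_i\|_\infty^2$. Hence
\[
\ex M(\tau,2k)^2\lesssim\log(4k)\,k\sigma^2(G^*_{2k})^2.
\]
By \eqref{eq:gstar}, the $k$th term of \eqref{eq:exp} is $O(\gamma\log(4k))$. Sum this over dyadic $k\le\beta/\sigma$. The remaining terms total $O(\sigma^2)$.

\smallskip\emph{Proof of \eqref{eq:level}.} We bound the loss of the optimal online policy by revealing the innovations one at a time, in the spirit of the round-by-round comparisons in \cite{vb}. Let $\ex_t$ be expectation given $e(1),\dots,e(t)$. For arbitrary real values of these innovations, define $J_T=0$ and
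\[
J_{t-1}(x)=\min_{x'}\big\{\beta|x'-x|+\ex_{t-1}[\tfrac12(y_t-x')^2+J_t(x')]\big\}.
\]
The minimizing policy has expected cost $J_0(0)$. The functions $J_t$ are convex and differentiable, with
\[
J_{t-1}'(x)=\clip\ex_{t-1}[x-y_t+J_t'(x)].
\]
Let $W_t(x)$ be the least offline cost of playing rounds $1,\dots,t-1$ and then moving to $x$. It is convex and does not depend on $e(t)$. Put
\[
\Phi_t(x;e(t))=W_t(x)+\tfrac12(y_t-x)^2+J_t(x),\qquad m_t=\min_x\Phi_t(x;e(t)),
\]
and $m_0=J_0(0)$. Then $m_T=\cost(x^*)$. Exchanging two minima shows that $m_{t-1}=\min_x\ex_{t-1}\Phi_t(x;e(t))$. Let $\Lambda$ be the integral in \eqref{eq:level}. It suffices to prove that $m_{t-1}-\ex_{t-1}m_t\le\sigma^2\Lambda$.

Fix $e(1),\dots,e(t-1)$, and let $x^\circ$ minimize $\Phi_t(\cdot;0)$. For $\delta\ge0$, change the pair $(x,e(t))$ from $(x^\circ,0)$ to $(x^\circ-\delta,u)$, keeping all other innovations fixed. By independence, the law of the later innovations is unchanged. Backward induction then shows that, for $s\ge t$, the quantity $x-y_s+J'_s(x)$ increases by at most $d_s$, where
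\[
d_{T+1}=0,\qquad d_s=-\delta-uf(s-t)+\max\{d_{s+1},0\}.
\]
Unrolling gives $d_t\le\sup_{m\ge1}(|uG(m)|-\delta m)$.

The left derivative of $\Phi_t(\cdot;0)$ at $x^\circ$ is nonpositive, and $W_t$ is convex. So the left derivative of $\Phi_t(\cdot;u)$ at $x^\circ-\delta$ is at most $d_t$. Integrating, for every $x\le x^\circ$,
\[
\Phi_t(x^\circ;u)-\Phi_t(x;u)\le\int_0^\infty\sup_{m\ge1}\big(|uG(m)|-\delta m\big)_+\,d\delta=u^2\Lambda.
\]
The case $x\ge x^\circ$ is symmetric. Therefore
\[
m_{t-1}\le\ex_{t-1}\Phi_t(x^\circ;e(t))\le\ex_{t-1}m_t+\sigma^2\Lambda.
\]
Taking expectations and summing over $t$ proves \eqref{eq:level}. \qed

\end{document}
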